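# Ranking with monotone scores: the exact order of the degenerate U-process

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fast rates in ranking rest on the fact that the degenerate part of the empirical convex risk has order $1/n$, uniformly over a euclidean family of rules. This paper determines how far that bound extends to monotone rules. Objects belong to $k$ groups and are compared by a bounded odd monotone link applied to a difference of scores. In each group the score is non-decreasing in one feature, takes at most $T$ values and has unrestricted scale. Let $2\le k\le n$ and $2\le T\le\infty$, and let the convex loss satisfy $\psi(1)\ne\psi(-1)$. In the worst case over distributions, the expected supremum of the degenerate U-process is shown to have exact order $(\sqrt k\,\ell^{3/4}+k\,\ell^{1/2})/n$, where $\ell=\ln(e\min(T,n/k))$. For the convex family of all monotone rules with values in $[-1,1]$, the order is $k\ln^{3/4}(en/k)/n$. In particular, for $T=\infty$ the rate $1/n$ fails already with two groups.

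**Keywords**—ranking, degenerate U-process, Rademacher chaos, monotone score, chaining, lower bound

## I. Introduction

Objects to be ranked often arrive in groups that are already ordered. A bank may have a separate rating for each type of client, and a search engine may receive a sorted list from each of several sources. What has to be learned is how to merge the lists. This amounts to choosing one monotone score for every group.

The empirical risk of a ranking rule is a U-statistic, so it splits into an empirical term and a degenerate term [2]. Rejchel [1, Theorem 9 and Corollary 10] bounds the degenerate term by a multiple of $1/n$ over any bounded euclidean family, and uses this to obtain fast rates for convex risk minimizers. Related bounds appear in [3], [4], [5], and later applications to ranking in [6], [7]. They require small covering numbers for a class of functions of two variables. For first-order uniform convergence it suffices to control one variable at a time [8], [9], but those papers do not give the order of the degenerate term.

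Monotone scores lie at the edge of this theory. With $k$ groups and $T$ values per group they form a euclidean family with about $kT$ parameters. For $T=\infty$ the family is no longer euclidean. Two questions follow: how must the constant in the bound of [1] depend on $k$ and $T$, and does the rate $1/n$ survive when $T=\infty$?

Both are answered here. For $2\le k\le n$, $T\ge2$, scores of unrestricted scale and a convex loss with $\psi(1)\neq\psi(-1)$, the worst-case expected supremum has order

$$\frac{\sqrt k\,\ell^{3/4}+k\,\ell^{1/2}}{n},\qquad \ell=\ln\big(e\min(T,n/k)\big).$$

The dependence on $T$ is thus slower than logarithmic, but it cannot be removed. The dominant exponent changes from $3/4$ to $1/2$ when $k$ passes $\sqrt\ell$. For each $k$, one distribution gives the lower bound for all $n$ and $T$. If monotone rules need not come from a score, the exponent is $3/4$ for every $k$.

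Both exponents are familiar from matching theory. The exponent $3/4$ governs the discrepancy of independent uniform points in the square over monotone regions [10], [11], [12], which is the closest earlier result. The exponent $1/2$ occurs in the theorem of Ajtai, Komlós and Tusnády [13]. Those results do not apply here, since the $n^2$ pairs come from only $n$ independent objects and the increments are subexponential.

Several ideas in the proofs are borrowed. Chaining a chaos in two matrix norms, and building extremal curves from small tent functions, are described in [14]. Lemma 3 is a variant of the square function estimate of Jones [15], with Hellinger affinity in place of length. The additional ingredients are an approximation of merges in the operator norm and a coupling in which the noise steers a random score without changing its law.

Section II gives the framework. Sections III and IV bound a Rademacher chaos indexed by merges from above and from below. The results on ranking are collected in Section V.

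## II. Ranking of grouped objects

The notation follows [1]. Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent with distribution $P$ on $\mathcal X\times\mathbb R$, where $\mathcal X=\{1,\dots,k\}\times\mathbb R$. A point $x=(a,u)$ consists of a group $a$ and a feature $u$. A ranking rule is a Borel function $f:\mathcal X^2\to[-1,1]$ with $f(x,x')=-f(x',x)$.

Let $\psi:\mathbb R\to\mathbb R$ be convex, with Lipschitz constant $L_\psi$ on $[-1,1]$. Put

$$\psi_f(z,z')=\psi[\operatorname{sgn}(y-y')f(x,x')],\qquad P\psi_f(z)=\mathbf E\,\psi_f(z,Z_1),\qquad A(f)=\mathbf E\,\psi_f(Z_1,Z_2).$$

The degenerate term in the Hoeffding decomposition of the empirical risk is

$$U_n(h_f)=\frac1{n(n-1)}\sum_{i\ne j}h_f(Z_i,Z_j),$$

where $h_f(z,z')=\psi_f(z,z')-P\psi_f(z)-P\psi_f(z')+A(f)$. The quantity studied is

$$\Delta_n(\mathcal F)=\sup_{f\in\mathcal F}|U_n(h_f)|,$$

understood as an essential supremum.

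**Definition 1:** Fix an odd non-decreasing link $G$ with $\sup G=1$, for instance $\operatorname{sgn}$ or $\tanh$. The family $\mathcal F_{k,T}$ consists of the rules $G(s(x)-s(x'))$, where each $s(a,\cdot)$ is non-decreasing and takes at most $T$ values. The family $\mathcal M_k$ consists of all ranking rules $f((a,u),x')$ that are non-decreasing in $u$.

The family $\mathcal M_k$ is convex and contains every $\mathcal F_{k,T}$. Both families will be reduced to the following combinatorial object.

**Definition 2:** A *merge* of several disjoint ordered lists is a total order $\succ$ on their items that agrees with the order of each list. It has *at most $\nu$ runs* if every list is a union of at most $\nu$ intervals of $\succ$.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, $\|\cdot\|_\gamma$ is the $L^\gamma$ norm, $\sigma_i,\tau_i$ are independent fair signs, and

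$$\Lambda(k,l)=\sqrt k\,l^{3/4}+k\,l^{1/2}.$$

Dyadic intervals are closed subintervals of $[0,1]$. Those of length $2^{-d}$ are said to have depth $d$.

Three known facts are needed. The first is decoupling [16, Theorem 3.1.1], followed by ordinary symmetrization in each sample. For an independent copy $(Z_j')$ of the sample and $\gamma\ge1$,

$$n(n-1)\|\Delta_n(\mathcal F)\|_\gamma\le C\Big\|\sup_{f\in\mathcal F}\Big|\sum_{i\ne j}\sigma_i\tau_j\psi_f(Z_i,Z_j')\Big|\Big\|_\gamma .\tag{1}$$

The second is the Hanson–Wright inequality [17]. For a fixed matrix $B$ and $v>0$, with probability at least $1-2e^{-v}$,

$$|\sigma^TB\tau|\le C\big(\|B\|_{HS}\sqrt v+\|B\|_{op}\,v\big).\tag{2}$$

The third is the mean central limit theorem [18]. The signs can be coupled with a standard normal variable $g$ so that

$$\mathbf E\big|M^{-1/2}(\sigma_1+\dots+\sigma_M)-g\big|\le M^{-1/2}.\tag{3}$$

## III. Upper bound for merges

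### A. Approximation of a monotone function

Let $r:[0,1]\to[0,1]$ be non-decreasing, with $r(0)=0$ and $r(1)=1$. For a dyadic interval $I=[u_0,u_1]$, let $\beta_I$ be the uniform distance on $I$ between $r$ and its chord, and let

$$p_I=1+\frac{r(u_1)-r(u_0)}{|I|}.$$

Then $\beta_I\le\min(1,p_I|I|)$, and the numbers $p_I|I|$ sum to $2$ at each depth.

**Lemma 3:** The sum of $\beta_I^2\,p_I^{-3/2}|I|^{-1}$ over all dyadic intervals is at most $C$.

*Proof:* Fix $I$ and rescale $r(u)+u$ on $I$ to a non-decreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. Then $\sup|g(u)-u|=\beta_I/(p_I|I|)$. Let $\pi_J$ be the slope of the chord of $g$ on $J$, and put

$$D_j=\sum_{|J|=2^{-j}}|J|(\sqrt{\pi_J}-1)^2=2-2\sum_{|J|=2^{-j}}|J|\sqrt{\pi_J},\qquad D=\sum_{j\ge1}2^{-j/2}D_j .$$

For $J$ of depth $j$,

$$|J|\,|\pi_J-1|\le2\cdot2^{-j/2}\sqrt{D_j}+D_j\le2\cdot2^{-j/4}\sqrt D+2^{j/2}D .$$

If $u$ is a multiple of $2^{-j_0}$, then $[0,u]$ splits into dyadic intervals of distinct depths at most $j_0$. Summing over them, and using monotonicity between such points, gives

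$$\sup|g(u)-u|\le C\sqrt D+C2^{j_0/2}D+2^{-j_0}.$$

Hence $\sup|g(u)-u|\le C\sqrt D$. Indeed, for $0<D<1$ one takes $2^{-j_0}$ of order $\sqrt D$, for $D=0$ one lets $j_0\to\infty$, and for $D\ge1$ the claim is trivial. It follows that

$$\beta_I^2p_I^{-3/2}|I|^{-1}\le C\sum_{j\ge1}2^{-j/2}\,|I|\sqrt{p_I}\,D_j(I).$$

Let $\Phi_d=\sum_{|I|=2^{-d}}|I|\sqrt{p_I}\le\sqrt2$. The sum of $|I|\sqrt{p_I}D_j(I)$ over depth $d$ equals $2(\Phi_d-\Phi_{d+j})$. Its sum over all depths telescopes to at most $2\sqrt2\,j$. Since $\sum j2^{-j/2}<\infty$, the lemma follows. ■

For $j\ge0$ and $\rho=2^{-j}$, an approximation $r^{(j)}$ is built as follows. Starting from $[0,1]$, halve an interval $I$ whenever $\beta_I>\rho p_I^{1/3}$. This inequality forces $\rho<p_I^{2/3}|I|\le2^{2/3}|I|^{1/3}$, so it holds only at depths below $3j+2$. At the endpoints of the final intervals, round $r$ down to multiples of $\rho$, and interpolate linearly. Then $r^{(0)}(u)=u$, and on each final interval $I$

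$$|r^{(j)}-r|\le2\rho\,p_I^{1/3}.\tag{4}$$

**Lemma 4:** Suppose that $r$ is affine on every dyadic interval avoiding some set of $\nu+1$ points, and let $l=\ln(e\nu)$. For each $j$ there is a prefix-free binary code, not depending on $r$, that describes $r^{(j)}$ in $\lambda_j(r)$ bits, where

$$\sum_{j\ge0}2^{-j}\lambda_j(r)\le C\sqrt l,\qquad \lambda_j(r)\le C\nu(j+1)^2 .$$

*Proof:* Traverse the tree of intervals from the root, using one bit to say whether an interval is halved. If it is, record the second difference of the rounded values at its ends and midpoint, divided by $\rho$. This is an integer of modulus at most $2\beta_I/\rho+2$. These data determine $r^{(j)}$. With a prefix-free code of logarithmic length for integers,

$$\lambda_j(r)\le1+C\sum_{I:\ \beta_I>2^{-j}p_I^{1/3}}\ln(2^{j+1}\beta_I).$$

At each depth at most $2(\nu+1)$ intervals have $\beta_I>0$, which proves the second bound. Summing first over $j$, and then using the Cauchy–Schwarz inequality and Lemma 3, one gets

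$$\sum_j2^{-j}\lambda_j(r)\le2+C\sum_I\beta_Ip_I^{-1/3}\ln(2p_I)\le2+C\Big(\sum_{\beta_I>0}|I|\,p_I^{5/6}\ln^2(2p_I)\Big)^{1/2}.$$

Here $p^{5/6}\ln^2(2p)\le Cp^{9/10}$ for $p\ge1$. By Hölder's inequality, depth $d$ contributes at most $C\min(1,\nu2^{-d})^{1/10}$ to the last sum. The total is at most $Cl$. ■

### B. Chaining

**Theorem 5:** Consider $K$ lists of $m$ items each, and let $N=Km$. Fix weights $|W_{ii'}|\le1$ with $W_{ii}=0$. For $\gamma\ge1$,

$$\Big\|\max_{\succ}\Big|\sum_{i,i'}W_{ii'}\sigma_i\tau_{i'}\,\mathbb I[i\succ i']\Big|\Big\|_\gamma\le CN\big(\Lambda(K,\ln(e\nu))+\gamma\big),$$

where the maximum is over merges with at most $\nu$ runs.

*Proof:* Let $\Omega=\{1,\dots,K\}\times[0,1]$ carry the uniform probability $\mu$. Identify the items of list $a$ with consecutive cells of length $1/m$ in $\{a\}\times[0,1]$. A merge defines a measure-preserving map $r:\Omega\to[0,1]$, which sends the cell of the item of rank $b$ increasingly and affinely onto $[(b-1)/N,b/N)$. After setting $r(a,0)=0$ and $r(a,1)=1$, every $r(a,\cdot)$ satisfies the assumptions of Lemma 4. Define $r^{(j)}$ list by list.

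For $g:\Omega\to\mathbb R$, let $B(g)_{ii'}$ be $W_{ii'}$ times the average of $\mathbb I[g(\omega)>g(\omega')]$ over the cells of $i$ and $i'$. The sum in the theorem equals $\sigma^TB(r)\tau$. The first step is to show that, with $\rho=2^{-j}$,

$$\|B(r^{(j)})-B(r)\|_{HS}\le CN\sqrt\rho,\qquad\|B(r^{(j)})-B(r)\|_{op}\le CN\rho.\tag{5}$$

Let $p(\omega)=p_I$ on each final interval $I$, and put

$$\varepsilon(\omega)=2\rho\,p(\omega)^{1/3},\qquad Q(\omega,\omega')=\mathbb I\big[|r(\omega)-r(\omega')|\le2\varepsilon(\omega)\big].$$

By (4), the comparison indicators of $r$ and $r^{(j)}$ differ by at most $Q(\omega,\omega')+Q(\omega',\omega)$. Since $r$ preserves measure, $\int Q(\omega,\cdot)\,d\mu\le4\varepsilon(\omega)$. Also $\int p\,d\mu=2$, so $\iint Q\le C\rho$. The entries of the matrix in (5) are bounded by $1$, and the first bound follows.

For the second bound it suffices to show that $Q$ has norm at most $C\rho$ as an operator on $L^2(\mu)$. By the Cauchy–Schwarz inequality,

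$$\|Q\|^2\le4\sup_t\int\varepsilon(\omega)\,\mathbb I\big[|r(\omega)-t|\le2\varepsilon(\omega)\big]\,d\mu(\omega).$$

Split the set $\{|r-t|\le2\varepsilon\}$ according to $2^b\le p<2^{b+1}$. On the $b$-th part $\varepsilon\le C\rho2^{b/3}$. The part with $b=0$ has measure at most $C\rho$.

For $b\ge1$, consider in each list the unrounded linear interpolant of $r$ on the final intervals. It is non-decreasing. On the $b$-th part it lies within $3\varepsilon$ of $t$ and has slope $p-1\ge2^{b-1}$. So this part has measure at most $C\rho2^{-2b/3}$. Therefore $\|Q\|^2\le C\rho^2\sum_b2^{-b/3}$, and (5) is proved.

Let $\lambda_j$ be the total code length of $r^{(j)}$ over the $K$ lists. For every $j\ge1$ and every pair of codewords at levels $j-1,j$ that arises from a merge, apply (2) to $B(r^{(j)})-B(r^{(j-1)})$ with

$$v_j=\lambda_j+\lambda_{j-1}+j+x .$$

Apply (2) also to the fixed matrix $B(r^{(0)})$, with $v=x$. By Kraft's inequality, all these bounds hold together with probability at least $1-4e^{-x}$. On this event, (5) and telescoping give, for every merge,

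$$|\sigma^TB(r)\tau|\le CN\Big(1+x+\sum_j2^{-j}\lambda_j+\sum_j\sqrt{2^{-j}\lambda_j}\Big).$$

Put $l=\ln(e\nu)$. By Lemma 4 the first sum is at most $CK\sqrt l$. In the second sum, the terms with $j\le2\log_2(2\nu)$ contribute at most $C(l\cdot K\sqrt l)^{1/2}$, by the Cauchy–Schwarz inequality. The other terms contribute at most $C\sqrt K$, because $\lambda_j\le CK\nu(j+1)^2$. Integrating the tail bound completes the proof. ■

## IV. Lower bound for merges

Take $\kappa$ row lists and $\kappa$ column lists, each with $m$ items, and define

$$R(\kappa,m,\nu)=\mathbf E\max_s\sum_{i\text{ row item}}\ \sum_{i'\text{ column item}}\sigma_i\tau_{i'}\,\mathbb I[s(i)>s(i')].$$

The maximum is over scores that are non-decreasing along each list and take at most $\nu$ values on it. Ties between row and column items can be removed, without changing the sum, by slightly raising the column scores.

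A Gaussian version is treated first. Fix an integer $q\ge2$ and put

$$D=4^q,\qquad\theta=2^{-q}/64,\qquad N=2^{D+q+5}.$$

Let $R^*$ be defined as $R(\kappa,N,N)$, with the signs replaced by independent $\mathcal N(0,1/N)$ variables. Let $E\subset L^2[0,1]$ be the space of functions constant on the $N$ cells of length $1/N$. The variables on the lists can be written as cell integrals of independent standard Gaussian vectors $g_a,\tilde g_b$ in $E$.

For any non-decreasing functions $s_a,\tilde s_b$ on $[0,1]$, which may depend on these vectors and on extra randomness,

$$R^*\ge\sum_{a,b\le\kappa}\mathbf E\iint g_a(u)\tilde g_b(v)\,\mathbb I[s_a(u)>\tilde s_b(v)]\,du\,dv.\tag{6}$$

To see this, give each cell the score of a uniformly chosen point in it and average.

### A. A random score

Attach independent fair signs $\epsilon_I$ to the dyadic intervals of depth less than $D$. Let $\xi$ be an independent offset, to be specified later. Define slopes by $w_{[0,1]}=1$, giving the left and right halves of $I$ the slopes $w_I(1+\theta\epsilon_I)$ and $w_I(1-\theta\epsilon_I)$.

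Let $s_d$ be the continuous function with $s_d(0)=\xi$ and slope $w_I$ on every $I$ of depth $d$. The random score is the increasing function $s=s_D$. Let $\mathcal G_d$ be generated by $\xi$ and the signs of depth less than $d$. On an interval $I$ of depth $d$,

$$s_{d+1}(u)-s_d(u)=\theta\epsilon_Iw_I\operatorname{dist}(u,\partial I),\qquad|s(u)-s_d(u)|\le2\theta w_I|I|.\tag{7}$$

The inequality follows by summing a geometric series with ratio $(1+\theta)/2$.

Call $I$ *balanced* if $1/2\le w_I\le3/2$. Since $\mathbf Ew_I=1$ and $\mathbf Ew_I^2=(1+\theta^2)^d\le e^{1/4096}$, this has probability at least $1/2$.

Divide $I$ into $2^q$ dyadic *pieces* $H$ of length $\eta=2^{-d-q}$. A piece is *central* if it lies in the middle half of $I$. Let $\chi_H$ be the Haar function equal to $\eta^{-1/2}$ on the left half of $H$ and to $-\eta^{-1/2}$ on the right half. Let $t_H$ be the value of $s_d$ at the midpoint of $H$, and put

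$$\Gamma_I(u,t)=\mathbf E\big[\epsilon_I\,\mathbb I[s(u)>t]\,\big|\,\mathcal G_d\big],\qquad\phi_H(t)=\int\chi_H(u)\Gamma_I(u,t)\,du .$$

**Lemma 6:** Let $H$ be a central piece of a balanced interval, and let $|t_0-t_H|\le\eta/64$. Then $\phi_H$ vanishes outside $[t_0-\eta,t_0+\eta]$, and

$$\int\operatorname{sgn}(t_0-t)\,\phi_H(t)\,dt\ge c\,\eta^{3/2}.$$

*Proof:* Changing $\epsilon_I$ from $-1$ to $1$, with the other signs fixed, can only raise $s$ on $I$. Thus $\Gamma_I\ge0$. By (7), $\Gamma_I(u,\cdot)$ is supported within $w_I\eta/32$ of $s_d(u)$, which gives the first claim. Since $(s_d)$ is a martingale, for $u\in H$

$$\int\Gamma_I(u,t)\,dt=\theta w_I\operatorname{dist}(u,\partial I)\in\big[\theta w_I|I|/4,\ \theta w_I|I|/2\big].$$

If $u$ is farther than $\eta/16$ from the midpoint of $H$, then $\operatorname{sgn}(t_0-t)$ agrees with the sign of $\chi_H(u)$ on the support of $\Gamma_I(u,\cdot)$. Such points fill $7/8$ of $H$. The integral in the lemma is therefore at least

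$$\eta^{1/2}\,\theta w_I|I|\Big(\frac78\cdot\frac14-\frac18\cdot\frac12\Big).$$

It remains to note that $\theta|I|=\eta/64$. ■

Let $E_I\subset E$ be spanned by the Haar functions of the pieces of $I$. These spaces are mutually orthogonal. This allows the noise to choose the signs while the law of $s$ stays fixed.

**Lemma 7:** For each $I$ of depth $d<D$, let $v_I\in E_I$ be a $\mathcal G_d$-measurable vector of norm $0$ or $1$. The score $s$ can be coupled with a standard Gaussian vector $g$ in $E$ so that, for all $t$,

$$\mathbf E\int g(u)\,\mathbb I[s(u)>t]\,du=\sqrt{2/\pi}\ \sum_I\ \sum_{H\text{ piece of }I}\mathbf E\big[\langle v_I,\chi_H\rangle\,\phi_H(t)\big].\tag{8}$$

*Proof:* Take $g$ independent of $\xi$. In order of increasing depth, set $\epsilon_I=\operatorname{sgn}\langle g,v_I\rangle$, tossing an independent coin if $v_I=0$. The projections of $g$ on the spaces $E_I$ are independent, and $v_I$ is determined at smaller depths. So the signs are independent, fair and independent of $\xi$.

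Prescribing $\xi$ and all the signs fixes every $v_I$, and conditions $g$ only on the signs of the orthogonal coordinates $\langle g,v_I\rangle$. Hence $\mathbf E[g\,|\,\mathcal G_D]=\sqrt{2/\pi}\sum_I\epsilon_Iv_I$. Inserting this on the left of (8), and conditioning the term of $I$ on $\mathcal G_d$, proves the formula. ■

### B. Two ways of steering the score

**Lemma 8:** $R^*\ge c\,(\kappa^{3/2}D^{3/4}+\kappa^2D^{1/2})$.

*Proof:* It suffices to obtain each term separately.

*First term.* Here the row lists adapt to the noise of the column lists. Take $\xi=0$ and $\tilde s_b(v)=v$ for every $b$, and put $\tilde g=\sum_b\tilde g_b$. Conditionally on the column noise, apply Lemma 7 to each row list with

$$v_I=2^{-q/2}\sum_{H\text{ piece of }I}\pm\chi_H,$$

where each sign is that of $\langle\phi_H,\tilde g\rangle$, and is positive if this product vanishes. The law of the signs $\epsilon_I$ does not depend on $\tilde g$, so they are independent of $\tilde g$. By (6) and (8),

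$$R^*\ge c\,\kappa\,2^{-q/2}\sum_I\sum_H\mathbf E|\langle\phi_H,\tilde g\rangle| .$$

Let $H$ be a central piece of a balanced interval. Since $1/N\le\eta/64$, the point $t_0$ in Lemma 6 can be chosen as a multiple of $1/N$. The restriction to $[0,1]$ of $\operatorname{sgn}(t_0-t)\mathbb I[|t-t_0|\le\eta]$ then belongs to $E$ and has norm at most $\sqrt{2\eta}$. Also $\phi_H$ vanishes outside $[0,1]$. So the projection of $\phi_H$ on $E$ has norm at least $c\eta$, and the conditional mean of $|\langle\phi_H,\tilde g\rangle|$ is at least $c\sqrt\kappa\,\eta$.

At each depth the central pieces have total length $1/2$. Hence

$$R^*\ge c\,\kappa^{3/2}2^{-q/2}D=c\,\kappa^{3/2}D^{3/4}.$$

*Second term.* Now each list uses only its own noise, and all lists concentrate their bias near common score values. Let $\xi$ be uniform on $[0,4]$. For depth $d$, with $\eta=2^{-d-q}$, define

$$b_d(t)=\frac14\sum_{|I|=2^{-d}}\ \sum_{H\text{ central}}\mathbf E\Big[\mathbb I[I\text{ balanced}]\int_{-\eta/64}^{\eta/64}\phi_H(t_H+t-z)\,dz\Big].$$

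Each $\phi_H$ is bounded, so $b_d$ is Lipschitz. There are $1/(2\eta)$ central pieces at this depth. By Lemma 6, $b_d$ vanishes outside $[-\eta,\eta]$ and $\int\operatorname{sgn}(-t)b_d(t)\,dt\ge c\eta^{3/2}$. Thus $\int b_d^2\ge c\eta^2$.

The function $\delta\mapsto\int b_d(t)b_d(t+\delta)\,dt$ is continuously differentiable and vanishes at $\delta=2\eta$. By the mean value theorem there is $\delta_d\in[0,2\eta]$ with

$$-\int b_d(t-\delta_d)\,b_d'(t)\,dt\ge c\eta.\tag{9}$$

Fix signs $\zeta_0,\dots,\zeta_{D-1}$. For a column list, call the points $t_{d,i}=1+i2^{1-d}$, $0\le i<2^d$, the targets at depth $d$. Set $v_I=\zeta_d\chi_H$ if $I$ is balanced and has a central piece $H$ with $t_H$ within $\eta/64$ of a target. Otherwise set $v_I=0$.

This is well defined. The windows $[t_H-\eta/64,t_H+\eta/64]$ are disjoint and lie in $s_d(I)$, whose length is smaller than the spacing of the targets. So each $I$ admits at most one pair of a piece and a target.

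Neither $t_H-\xi$ nor $\phi_H(t_H+\cdot)$ depends on $\xi$. For a target in $[1,4]$, every offset that puts it in the window of $H$ belongs to $[0,4]$. Integrating over $\xi$ therefore turns (8) into

$$\tilde F(t)=\sqrt{2/\pi}\sum_d\zeta_d\sum_ib_d(t-t_{d,i}).$$

For a row list use the targets $t_{d,i}+\delta_d$, which also lie in $[1,4]$. Then (8) becomes

$$F(t)=\sqrt{2/\pi}\sum_d\zeta_d\sum_ib_d(t-t_{d,i}-\delta_d).$$

Carry out the $2\kappa$ couplings independently. The mean image of the signed measure $\tilde g_b(v)\,dv$ under $\tilde s_b$ is $-\tilde F'(t)\,dt$. Hence each term of (6) equals $-\int F\tilde F'$.

Averaging over all choices of $(\zeta_d)$ removes the products involving different depths. Products involving different targets at one depth vanish, because their supports are disjoint. By (9),

$$R^*\ge c\,\kappa^2\sum_{d<D}2^d\,2^{-d-q}=c\,\kappa^2D^{1/2}.\qquad■$$

**Theorem 9:** For all positive integers $\kappa,m$ and $1\le\nu\le\infty$,

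$$R(\kappa,m,\nu)\ge c\,\kappa m\,\Lambda\big(\kappa,\ln(e\min(\nu,m))\big).$$

*Proof:* Write $R=R(\kappa,m,\nu)$ and $l=\ln(e\min(\nu,m))$. Give score $2$ to the row lists with a positive sum of signs, and $0$ to the other row lists. Give score $1$ to the column lists with a positive sum, and $3$ to the others. This yields

$$R\ge\kappa^2\big(\mathbf E(\sigma_1+\dots+\sigma_m)_+\big)^2\ge c\,\kappa^2m.\tag{10}$$

Let $q\ge2$ be the largest integer for which $N\le\min(\nu,m^{1/3})$. If there is none, then $l\le C$ and (10) suffices. Otherwise $D\ge cl$.

In each list form $N$ consecutive blocks of $M=\lfloor m/N\rfloor\ge N^2$ items. Use scores that are constant on blocks and depend only on the block sums. Leftover items receive the score of the last block and contribute zero in expectation.

Couple the normalized block sums with independent normal variables as in (3). Each of the $\kappa^2N^2$ products changes by at most $2M^{-1/2}$ in $L^1$. Therefore

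$$R\ge M\big(NR^*-2\kappa^2N^2M^{-1/2}\big)\ge\tfrac12mR^*-2\kappa^2m .$$

Together with (10) this gives $R\ge cmR^*$, and Lemma 8 finishes the proof. ■

## V. Conclusions: results on ranking and examples

Let $P_k$ be the distribution under which $X$ is uniform on $\{1,\dots,k\}\times[0,1]$ and $Y$ is an independent fair sign. Put $\alpha=|\psi(1)-\psi(-1)|/2$.

**Theorem 10:** Let $2\le k\le n$, $2\le T\le\infty$ and $\ell=\ln(e\min(T,n/k))$. For every distribution $P$ and $x>0$, with probability at least $1-e^{-x}$,

$$\Delta_n(\mathcal F_{k,T})\le CL_\psi\,\frac{\sqrt k\,\ell^{3/4}+k\,\ell^{1/2}+x}{n}.$$

The same bound without $x$ holds in expectation. Under $P_k$,

$$\mathbf E\,\Delta_n(\mathcal F_{k,T})\ge c\,\alpha\,\frac{\sqrt k\,\ell^{3/4}+k\,\ell^{1/2}}{n}.$$

*Proof: Upper bound.* Adding a constant to $\psi$ does not change $h_f$, so assume $\psi(0)=0$. Apply (1) and condition on both samples. With $o_{ij}=\operatorname{sgn}(Y_i-Y_j')$ and $\psi'$ the right derivative,

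$$\psi_f(Z_i,Z_j')=\psi(-o_{ij})+\int_{-1}^1o_{ij}\,\psi'(o_{ij}v)\,\mathbb I[f(X_i,X_j')>v]\,dv.\tag{11}$$

Sort each group of each sample by the feature, and cut it into consecutive lists of length $m=\lceil n/k\rceil$, the last possibly shorter. The first sample gives at most $2k$ row lists and the second at most $2k$ column lists. Add dummy items, of weight zero and placed on top, to obtain $4k$ lists of length $m$.

Fix $v\in(-1,1)$ and $f\in\mathcal F_{k,T}$. The condition $f(X_i,X_j')>v$ compares $s(X_i)$ with $s(X_j')$ plus a constant, strictly or weakly. Order the items by these values. Break ties list by list, putting the row lists below or above the column lists as required. The result is a merge with at most $\min(T+1,m)$ runs that reproduces the indicator in (11). The first term of (11) corresponds to a merge with all genuine row items above all genuine column items.

For each $v$ the weights in (11) are bounded by $L_\psi$ and do not depend on $f$. Theorem 5 and Minkowski's inequality give

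$$\|\Delta_n(\mathcal F_{k,T})\|_\gamma\le CL_\psi(\Lambda(k,\ell)+\gamma)/n .$$

Taking $\gamma=1$ bounds the expectation. Markov's inequality with $\gamma=\max(1,x)$ gives the tail bound.

*Lower bound.* Multiplying a score by a large constant shows that $f(x,x')=\operatorname{sgn}(s(x)-s(x'))$ is a pointwise limit of rules in $\mathcal F_{k,T}$. By dominated convergence it suffices to consider such rules. Step scores with rational values and jump points will be enough.

Changing the sign of all labels preserves $P_k$. The part of $\psi_f$ that is odd under this change is

$$\pm\frac\alpha2\big[yf(x,x')+y'f(x',x)\big].$$

With $\bar f(x)=\mathbf Ef(x,X_1)$, the triangle inequality therefore gives

$$n(n-1)\,\mathbf E\Delta_n\ge\alpha\,\mathbf E\sup_f\Big|\sum_{i\ne j}Y_i\big[f(X_i,X_j)-\bar f(X_i)\big]\Big| .$$

Take disjoint index sets $S,S'$ of size $\lfloor n/2\rfloor$. By Jensen's inequality the terms with $i\notin S$ can be dropped. Subtract from the remaining sum a copy in which $X_j$, $j\in S'$, are replaced by independent copies $X_j'$. Random exchanges of $X_j$ and $X_j'$ then give

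$$n(n-1)\,\mathbf E\Delta_n\ge\frac\alpha2\,\mathbf E\sup_f\Big|\sum_{i\in S}\sum_{j\in S'}Y_i\tau_j\big[f(X_i,X_j)-f(X_i,X_j')\big]\Big|.\tag{12}$$

Call a point low if its feature is at most $1/2$, and high otherwise. Reserve $\lfloor k/2\rfloor$ groups for rows and another $\lfloor k/2\rfloor$ for columns. The list of a row group consists of the $i\in S$ for which $X_i$ is a low point of that group. The list of a column group consists of the $j\in S'$ for which $X_j$ is a low point of that group and $X_j'$ is high. Lists are ordered by the features, which are almost surely distinct.

Each list length is binomial with mean at least $n/(12k)\ge1/12$. By the Paley–Zygmund inequality it reaches $m=\lceil n/(24k)\rceil$ with probability at least $1/52$. So on each side, with probability at least $1/104$, a fraction at least $1/104$ of the lists reach this length. The two sides are independent. Thus, with probability at least $c$, both contain $\kappa=\lceil\lfloor k/2\rfloor/104\rceil$ such lists.

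Condition on all the points and suppose that this event occurs. Keep $m$ items in each of these $2\kappa$ lists, and drop all other signs from (12) by Jensen's inequality. Any non-decreasing scores on the kept lists, with at most $T-1$ values per list, extend to a score allowed in Definition 1 that gives all high points a common value above those of the low points.

In the absence of ties between rows and columns, the bracket in (12) equals $2\,\mathbb I[s(X_i)>s(X_j)]$. Hence

$$n(n-1)\,\mathbf E\Delta_n\ge c\,\alpha\,R(\kappa,m,T-1).$$

Since $\kappa\ge ck$, $\kappa m\ge cn$ and $\ln(e\min(T-1,m))\ge c\ell$, Theorem 9 completes the proof. ■

The next theorem shows that the change of exponent in Theorem 10 comes from using one score for all comparisons.

**Theorem 11:** For $2\le k\le n$,

$$c\,\alpha\,\frac{k\ln^{3/4}(en/k)}{n}\le\sup_P\mathbf E\,\Delta_n(\mathcal M_k)\le CL_\psi\,\frac{k\ln^{3/4}(en/k)}{n},$$

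and the lower bound holds under $P_k$.

*Proof:* Use (11) and the lists from the upper bound in Theorem 10. Fix $v$, a row list and a column list. For each row item $i$, the set $\{j:f(X_i,X_j')>v\}$ is an initial segment of the column list, and it grows with $i$. The indicator in (11) therefore comes from a merge of these two lists. Theorem 5 with $K=2$ and $\nu=m$ bounds the expected contribution of the pair by $CL_\psi m\ln^{3/4}(em)$. There are at most $4k^2$ pairs, which proves the upper bound.

For the lower bound, choose a separate score $s_{ab}=s_{ba}$ for each pair of groups, non-decreasing in the feature and placing high points above low ones. The rule

$$f((a,u),(b,u'))=\operatorname{sgn}\big(s_{ab}(a,u)-s_{ab}(b,u')\big)$$

belongs to $\mathcal M_k$, and (12) holds for these rules. The $\kappa^2$ pairs of kept lists can now be optimized separately. Thus $n(n-1)\mathbf E\Delta_n\ge c\alpha\kappa^2R(1,m,m)$, with $\kappa$ and $m$ as in the lower bound of Theorem 10. Theorem 9 gives the claim. ■

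**Remark 12:** The conclusion of [1, Corollary 10] implies $\mathbf E\Delta_n=O(1/n)$. When $\psi(1)\ne\psi(-1)$, it therefore fails for $\mathcal F_{2,\infty}$ and for the bounded convex family $\mathcal M_2$. For finite $T$, the best constant in front of $1/n$, uniformly in $P$ and $n\ge k$, has order

$$\sqrt k\,\ln^{3/4}(eT)+k\,\ln^{1/2}(eT).$$

For fixed $k$ the degenerate term remains $o(\ln n/n)$, so it is smaller than the remainder in the final risk bounds of [1]. The lower bounds proved here concern this term, not the excess risk.

**Example 13:** Let $G=\operatorname{sgn}$ and $\psi(t)=\max(-t,0)$. Then $A(f)$ is the probability of incorrect ranking by the score $s$. The admissible scores are those obtained by adding to a group intercept at most $T-1$ increasing decision stumps per group, as in boosting with monotonicity constraints. Theorem 10 gives the exact worst-case order of the uniform error made when the empirical ranking error is replaced by its linear Hoeffding approximation.

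**Example 14:** Take two independent simple random walks with $m$ steps, one horizontal and one vertical. Each merge of their steps produces a planar path, whose signed area $\int y\,dx$ equals $\sum\sigma_i\tau_{i'}\mathbb I[i\succ i']$. For a fixed merge this area has standard deviation at most $m$. By Theorems 5 and 9, its expected maximum over all merges has exact order $m\ln^{3/4}(em)$.

## References

[1] W. Rejchel, *Ranking - convex risk minimization*, International Journal of Information, Control and Computer Sciences, vol. 3, no. 8, 2009.

[2] S. Clémençon, G. Lugosi, N. Vayatis, *Ranking and empirical minimization of U-statistics*, Ann. Statist., vol. 36, pp. 844-874, 2008.

[3] D. Nolan, D. Pollard, *U-processes: rates of convergence*, Ann. Statist., vol. 15, pp. 780-799, 1987.

[4] M. A. Arcones, E. Giné, *Limit theorems for U-processes*, Ann. Probab., vol. 21, pp. 1494-1542, 1993.

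[5] P. Major, *An estimate on the supremum of a nice class of stochastic integrals and U-statistics*, Probab. Theory Related Fields, vol. 134, pp. 489-537, 2006.

[6] W. Rejchel, *On ranking and generalization bounds*, J. Machine Learning Research, vol. 13, pp. 1373-1392, 2012.

[7] S. Clémençon, M. Limnios, N. Vayatis, *Concentration inequalities for two-sample rank processes with application to bipartite ranking*, arXiv:2104.02943, 2021.

[8] R. Livni, Y. Mansour, *Graph-based discriminators: sample complexity and expressiveness*, arXiv:1906.00264, 2019.

[9] R. Holzman, S. Moran, A. Shlimovich, *Uniform laws of large numbers in product spaces*, arXiv:2603.24493, 2026.

[10] P. W. Shor, *The average-case analysis of some on-line algorithms for bin packing*, Combinatorica, vol. 6, pp. 179-200, 1986.

[11] T. Leighton, P. Shor, *Tight bounds for minimax grid matching with applications to the average case analysis of algorithms*, Combinatorica, vol. 9, pp. 161-187, 1989.

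[12] W. T. Rhee, M. Talagrand, *Exact bounds for the stochastic upward matching problem*, Trans. Amer. Math. Soc., vol. 307, pp. 109-125, 1988.

[13] M. Ajtai, J. Komlós, G. Tusnády, *On optimal matchings*, Combinatorica, vol. 4, pp. 259-264, 1984.

[14] M. Talagrand, *Upper and lower bounds for stochastic processes.* Springer, Heidelberg, 2014.

[15] P. W. Jones, *Rectifiable sets and the traveling salesman problem*, Invent. Math., vol. 102, pp. 1-15, 1990.

[16] V. H. de la Peña, E. Giné, *Decoupling: from dependence to independence.* Springer, New York, 1999.

[17] M. Rudelson, R. Vershynin, *Hanson-Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab., vol. 18, no. 82, 2013.

[18] L. Goldstein, *Bounds on the constant in the mean central limit theorem*, Ann. Probab., vol. 38, pp. 1672-1689, 2010.
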